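# The empirical copula p.m.f. of a sparse contingency table

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical copula probability mass function (p.m.f.) of Kojadinovic and Martini (2024) is obtained by spreading one pseudo-observation over an $r\times s$ contingency table and rescaling to uniform margins. We ask what it estimates when the sample size $n$ is of the same order as $r$ and $s$, and find that the pseudo-observation then takes a non-vanishing share of the mass. For square tables with uniform true margins and $n/r\to\lambda$, the estimator behaves as a mixture of the true copula p.m.f. and independence. Under a mild regularity condition, the mixing weight does not depend on the copula: it is the Karp–Sipser matching constant. For general margins, we obtain a deterministic equivalent defined on a Galton–Watson tree, which shows that the margins can create spurious dependence. For p.m.f.s with comparable entries, we prove consistency as soon as $n/r\to\infty$. We also compute a bias of order $r/n$, which can invalidate the usual normal approximation unless $n/r^2\to\infty$, and remove it by a jackknife.

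*MSC subject classifications:* Primary 62H17; secondary 62G20, 05C80.

*Keywords:* fractional matchings, interpolation method, iterative proportional fitting, Karp–Sipser constant, sparse tables, Yule's coefficient.

## 1. Introduction

Consider a random vector $(X,Y)$ with values in $I_{r,s}=\{1,\dots,r\}\times\{1,\dots,s\}$ and a strictly positive probability mass function (p.m.f.) $p$. Rescaling the rows and columns of $p$, for instance by the iterative proportional fitting procedure (IPFP), gives a unique p.m.f. $u$ with uniform margins. Geenens (2020) called $u$ the *copula p.m.f.* of $p$ and its correlation $\rho$ *Yule's coefficient*.

To estimate $u$ from $n$ observations, Kojadinovic and Martini (2024) add $1/(rs)$ to every count, which makes the rescaling possible, and run the IPFP. They showed that the resulting *empirical copula p.m.f.* $u^{[n]}$ is consistent and asymptotically normal for fixed $r$ and $s$; see Geenens et al. (2025) for higher dimensions and other supports. The added mass amounts to one pseudo-observation and leaves no trace in that theory. Yet the simulations of Kojadinovic and Martini (2024) show large biases for some $10\times10$ tables with empty cells. What does $u^{[n]}$ estimate when the table is large and almost all of its cells are empty?

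The closest results that we know of concern the rescaling of large random matrices. Landa (2022) treats entries bounded away from zero. Duan et al. (2026) allow independent sub-exponential entries and general target margins, and prove that the rescaled matrix is close to the rescaled mean. For $r\asymp s$, they work with a total count much larger than $r^{3/2}\sqrt{\log r}$, and their argument requires any two rows to be nonzero in a common column.

Our first and main contribution is an answer for $n\asymp r\asymp s$, where the rescaled table is in general not close to the rescaled mean. If $r=s$, $n/r\to\lambda$ and $p$ has uniform margins, then, under a mild condition,
$$u^{[n]}\approx m(\lambda)\,u+\{1-m(\lambda)\}\,\pi,$$
where $\pi$ is the independence copula p.m.f. and $m(\lambda)$ is the limiting fraction of vertices covered by a maximum matching in a random graph of mean degree $\lambda$ (Karp and Sipser, 1981). With one observation per row on average, the empirical Yule coefficient thus estimates about $0.544\,\rho$. For non-uniform margins, the target is given by a recursion on a random tree and depends on the margins.

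Our second contribution concerns larger samples from p.m.f.s with comparable entries. We prove consistency whenever $n/r\to\infty$, a condition that cannot be weakened. We then derive a second-order expansion, which shows when the fixed-dimension normal approximation fails and how to repair it.

Section 2 relates $u^{[n]}$ to fractional matchings. Sections 3 and 4 contain the two contributions, and Section 5 concludes. Proofs are given in three appendices.

## 2. The empirical copula p.m.f. and fractional matchings

### 2.1. Notation

The integers $r\le s$ and the p.m.f. $p$ depend on $n$, with $r\to\infty$ as $n\to\infty$. The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with p.m.f. $p$, and $N$ is their table of counts.

For an $r\times s$ matrix $x$, we write $x_{i+}$, $x_{+j}$ and $x_{++}$ for its row, column and total sums. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the product $\circ$ are entrywise, and $\langle f,x\rangle=\sum_{i,j}f_{ij}x_{ij}$. For strictly positive $x$, let $\mathcal U(x)$ be the unique p.m.f. with uniform margins of the form $(\alpha_i\beta_jx_{ij})$ with $\alpha_i,\beta_j>0$ (Sinkhorn, 1967). With $\pi_{ij}=1/(rs)$,
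$$u=\mathcal U(p),\qquad u^{[n]}=\mathcal U(N+\pi).$$

Yule's coefficient is $\rho=\langle f^\rho,u\rangle$, where
$$f^\rho_{ij}=\frac{3(2i-r-1)(2j-s-1)}{\sqrt{(r^2-1)(s^2-1)}}\in[-3,3].$$
Let $\tau$ and $\gamma$ be Kendall's tau $b$ and Goodman and Kruskal's gamma of $u$. The same coefficients of $u^{[n]}$ are denoted by $\rho^{[n]}$, $\tau^{[n]}$ and $\gamma^{[n]}$.

Individual cells cannot be estimated in a sparse table, so we compare random matrices by
$$d(x,x')=\sup_{\|f\|_\infty\le1}\mathbb E\,|\langle f,x-x'\rangle|,$$
where the supremum is over deterministic $f$.

### 2.2. A representation of the estimator

Let $G_n$ be the bipartite multigraph whose vertices are the rows and columns of the table, with one edge per observation. Row vertices have *capacity* $c_v=1$ and column vertices have capacity $c_v=r/s$. A *fractional matching* gives nonnegative weights to the edges so that the total weight at each vertex $v$ is at most $c_v$. Let $\nu(G)$ be the largest total weight of a fractional matching of $G$. Then $\nu(G_n)/r$ is the largest mass that a copula p.m.f. can put on the occupied cells.

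On any finite graph of this kind and for any $z>0$, the system
$$\sigma_v\Big(1+z\sum_{v'\sim v}\sigma_{v'}\Big)=c_v\quad\text{for all }v,\tag{2.1}$$
in which neighbors are counted with multiplicity, has a unique positive solution (see Appendix A). The *edge weights* $\omega_e=z\sigma_a\sigma_b$, for $e=ab$, form a fractional matching with unused capacities $\sigma_v$. The system is a quadratic vector equation of the type studied by Ajanki et al. (2019), who also discuss its link with matrix scaling.

A nonnegative matrix $x$ with $x_{i+}\le1/r$, $x_{+j}\le1/s$ and $x_{++}<1$ can be completed to a copula p.m.f. by coupling the missing marginal masses independently:
$$\mathcal C(x)_{ij}=x_{ij}+\frac{(1/r-x_{i+})(1/s-x_{+j})}{1-x_{++}}.$$

**Proposition 2.1 (Representation of $u^{[n]}$).** *There is a random $S\in(0,r]$, no smaller than the number of empty rows, such that*
$$u^{[n]}=\mathcal C(\hat x),\qquad \hat x_{ij}=\hat z\,N_{ij}\,\sigma_i\sigma_j/r,$$
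*where $\hat z=rs/S$ and $\sigma$ solves (2.1) on $G_n$ with $z=\hat z$. Moreover, $\|u^{[n]}-\pi\|_1\le4\hat x_{++}$.*

**Remark 2.2.** The mass $\hat x_{++}$ is at most the fraction of nonempty rows. The largest biases in Kojadinovic and Martini (2024) occur for binomial margins. For these, Hoeffding's inequality shows that only $O_P(\sqrt{r\log n})$ rows are nonempty. Hence $\|u^{[n]}-\pi\|_1=o_P(1)$ whenever $\log n=o(r)$, whatever $u$ is. ∎

## 3. Sample sizes proportional to the number of categories

### 3.1. A deterministic equivalent

**Condition 3.1.** For some constant $K$, we have $s\le Kn$, $np_{i+}\le K$ and $np_{+j}\le K$ for all $i,j$. Furthermore, $n\|p\|_2^2=o\{(\log n)^{-20}\}$.

The first part implies $n/K\le r\le s\le Kn$. The second says that a typical observation is alone in its cell. It follows from the first when $p$ is the discretization on the regular grid of a fixed density in $L^{1+\beta}([0,1]^2)$, $0<\beta\le1$. Indeed, Jensen's inequality then gives
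$$n\|p\|_2^2\le n(K/n)^{1-\beta}\sum_{i,j}p_{ij}^{1+\beta}=O(n^{-\beta}).$$
This covers the Frank, Gumbel–Hougaard and positive-parameter Clayton copulas, whose densities are bounded by a multiple of the inverse distance to $\{(0,0),(1,1)\}$.

For $(i,j)\in I_{r,s}$, build a random tree $\mathcal T_{ij}$ as follows. Start from an edge joining a row vertex $o$ of type $i$ to a column vertex $o'$ of type $j$. Every row vertex of type $k$ has a Poisson$(np_{kl})$ number of column children of each type $l$. Every column vertex of type $l$ has a Poisson$(np_{kl})$ number of row children of each type $k$. All these numbers are independent.

On this tree, with $z=n$, iterate (2.1):
$$\sigma^{(0)}_v=0,\qquad\sigma^{(k+1)}_v=\frac{c_v}{1+z\sum_{v'\sim v}\sigma^{(k)}_{v'}}.\tag{3.1}$$
The map is order reversing, so the even iterates increase to a limit $\sigma$. Define
$$\bar\omega_{ij}=\mathbb E(z\sigma_o\sigma_{o'}),\qquad\bar x_{ij}=\frac nr\,p_{ij}\,\bar\omega_{ij}.$$
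Note that $z\sigma_o^{(2k)}\sigma_{o'}^{(2k)}\le z\sigma_o^{(2k+1)}\sigma_{o'}^{(2k)}\le1$, so $\bar\omega_{ij}\le1$.

The next proposition is our main result. It is proven in Appendix B, together with its corollaries.

**Proposition 3.2 (Deterministic equivalent of $u^{[n]}$).** *Under Condition 3.1, $\mathcal C(\bar x)$ is well defined, $\bar x_{++}\le1-\mathrm e^{-K}$, and*
$$d\big(u^{[n]},\mathcal C(\bar x)\big)\to0.$$
*Moreover, $\nu(G_n)/r=\bar x_{++}+o_P(1)$.*

**Remark 3.3.** It is not enough to observe that $G_n$ is locally a tree, because the edge weights become non-local as $z$ grows. With unit capacities and $z\to\infty$, they tend to $1/2$ on an even cycle, but alternately to $1$ and $0$ on a path with an even number of vertices. We therefore compare $G_n$ with a much larger graph, keeping $z$ fixed, by an interpolation in the spirit of Guerra and Toninelli (2002) and Bayati et al. (2013). Those arguments give the sign of a derivative, whereas we need the derivative to be small. We obtain this by a convex regularization, as Anantharam and Salez (2016) use for load balancing, and by a sparse random perturbation reminiscent of the pinning argument of Montanari (2008). ∎

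### 3.2. Uniform margins

When $p$ has uniform margins, the shape of the tree carries no information on $p$. This yields a closed form.

**Corollary 3.4 (Karp–Sipser attenuation).** *Assume Condition 3.1 and $p=u$. There are numbers $m_n\in[0,1-\mathrm e^{-K}]$, depending only on $(n,r,s)$, such that*
$$d\big(u^{[n]},\,m_nu+(1-m_n)\pi\big)\to0,$$
$$\rho^{[n]}=m_n\rho+o_P(1),\qquad\tau^{[n]}=m_n^2\tau+\tfrac23m_n(1-m_n)\rho+o_P(1),$$
*and $\gamma^{[n]}=\tau^{[n]}+o_P(1)$. If $r=s$ and $n/r\to\lambda$, then*
$$m_n\to m(\lambda)=2-t_\lambda-(1+\lambda t_\lambda)\,\mathrm e^{-\lambda t_\lambda},$$
*where $t_\lambda$ is the smallest solution in $(0,1)$ of $t=\exp(-\lambda\mathrm e^{-\lambda t})$.*

For example, $m(1)\simeq0.544$, $m(2)\simeq0.784$ and $m(3)\simeq0.928$. Since $d(N/n,u)\le n^{-1/2}$ when $p=u$, the whole attenuation is caused by rescaling the smoothed table.

### 3.3. Non-uniform margins

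For general margins, the deterministic equivalent is explicit to first order in $\lambda$. Denote the double centering of a matrix $x$ by
$$\dot x_{ij}=x_{ij}-x_{i+}/s-x_{+j}/r+x_{++}/(rs).$$

**Corollary 3.5 (Very sparse tables).** *Assume Condition 3.1, $r=s$, $n/r\to\lambda\le1/2$, and $rp_{i+},\,rp_{+j}\le K_0$ for all $i,j$. Then*
$$\limsup_{n\to\infty}\,d\big(u^{[n]},\pi+\lambda\dot p\big)\le8(K_0+1)\lambda^2.$$

The copula p.m.f. is determined by the double centering of $\log p$. In very sparse tables, its estimator sees the double centering of $p$ instead, and is therefore not margin-free. Example 4.5 illustrates this.

## 4. Larger sample sizes

The results of this section are proven in Appendix C.

**Condition 4.1.** For some constant $K$, we have $s\le Kr$ and $K^{-1}\le rs\,p_{ij}\le K$ for all $i,j$.

**Proposition 4.2 (Consistency of $u^{[n]}$).** *Under Condition 4.1, if $n/r\to\infty$, then $d(u^{[n]},u)\to0$.*

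By Corollary 3.4, the requirement $n/r\to\infty$ cannot be weakened.

To describe the next order, let $f$ be a deterministic matrix with $\|f\|_\infty=O(1)$. Let $\tilde f$ be the residual of its $L^2(u)$ projection on the additive matrices $(\alpha_i+\beta_j)$. Set
$$h_{ij}=\tilde f_{ij}\,u_{ij}/p_{ij},\qquad V_n=\langle h\circ h,p\rangle,\qquad B_n=\langle h,u\rangle.$$

**Proposition 4.3 (Second-order expansion).** *Under Condition 4.1, if $n/(r\log r)\to\infty$, then*
$$\langle f,u^{[n]}-u\rangle=\frac1n\sum_{k=1}^nh_{X_kY_k}-\frac{r+s}{n}B_n+O_P\Big\{\Big(\frac rn\Big)^{3/2}\sqrt{\log r}+\frac{\sqrt r}{n}\Big\}.$$

The first term is the linear term of the fixed-dimension theory. It is centered with variance $V_n/n$. The remainder is $o_P(r/n)$. The second term is an incidental-parameter bias, analogous to the one in two-way fixed-effects models (Fernández-Val and Weidner, 2016), and the half-sample jackknife of Quenouille (1949) removes it.

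**Corollary 4.4 (Asymptotic normality of Yule's coefficient).** *Assume the conditions of Proposition 4.3 and take $f=f^\rho$. Then $V_n$ is bounded away from $0$ and $\infty$, and the following hold.*

1. *If $n/r^2\to\infty$, then $\sqrt{n/V_n}\,(\rho^{[n]}-\rho)$ converges in distribution to $N(0,1)$. If $\liminf|B_n|>0$, the condition $n/r^2\to\infty$ is also necessary.*
2. *For even $n$, let $\rho'$ and $\rho''$ be the estimators computed from the two halves of the sample. If $n/(r^{3/2}\sqrt{\log r})\to\infty$, then*
$$\sqrt{n/V_n}\,\big\{2\rho^{[n]}-(\rho'+\rho'')/2-\rho\big\}$$
*converges in distribution to $N(0,1)$.*

**Example 4.5.** Let $r=s$, and let $X$ and $Y$ be independent with $p_{i+}=p_{+i}=\{1/2+(i-1/2)/r\}/r$. Then $u=\pi$, $\rho=0$ and $\tilde f=f^\rho$. Riemann sums give $\langle f^\rho,p\rangle\to1/12$ and $B_n\to12(\log3-1)^2$.

If $n/r\to\lambda$ with $\lambda$ small, Corollary 3.5 gives $\rho^{[n]}=\lambda/12+O(\lambda^2)+o_P(1)$. If instead $r\log r\ll n\ll r^2$, Proposition 4.3 gives
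$$\frac nr\,\rho^{[n]}\to-24(\log3-1)^2\simeq-0.233\quad\text{in probability}.$$
The same independent variables thus look positively dependent in one regime and negatively dependent in the other. In both, $\sqrt n\,|\rho^{[n]}|\to\infty$ in probability. ∎

## 5. Concluding remarks

When $n\asymp r\asymp s$, the empirical copula p.m.f. puts asymptotically as much mass on the data as the margin constraints allow, and fills in the rest by independence. We close with three remarks.

- Changing the amount of smoothing by a power of $n$ does not help. Replacing $N+\pi$ by $N+n^a\pi$, for a fixed real $a<1$, gives $\hat z=rs/(n^aS)$. Appendix B then applies with $z=n^{1-a}$ and $L=\log z$, and the constant $m(\lambda)$ is unchanged.
- When $B_n=0$, as happens for uniform margins, we do not claim that $n/r^2\to\infty$ is necessary for asymptotic normality.
- All our approximations are asymptotic. Their accuracy for tables of moderate size has not been examined.

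## Appendix A: Edge weights and proof of Proposition 2.1

Let $G=(V,E)$ be a finite bipartite multigraph with capacities $c_v\in(0,1]$ and real edge labels $\ell_e$. The function
$$\Phi(y)=\sum_{e=ab\in E}\exp(\ell_e+y_a+y_b)+\sum_{v\in V}\{\exp(y_v)-c_vy_v\}\tag{A.1}$$
is strictly convex and coercive on $\mathbb R^V$. With $\sigma_v=\exp(y_v)$ and $\omega_e=\exp(\ell_e)\sigma_a\sigma_b$, its minimizer is characterized by $\sigma_v+\sum_{e\ni v}\omega_e=c_v$. In particular, all $\sigma_v$ and $\omega_e$ lie in $(0,1]$. Taking $\ell_e=\log z$ shows that (2.1) has a unique positive solution.

**Proof of Proposition 2.1.** Write $ru^{[n]}_{ij}=\alpha_i\beta_j(N_{ij}+\pi_{ij})$. Let $\sigma_i$, $\sigma_j$ and $S$ be the row, column and total sums of the rank-one matrix $(\alpha_i\beta_j\pi_{ij})$. Then $\alpha_i\beta_j\pi_{ij}=\sigma_i\sigma_j/S$, so
$$ru^{[n]}_{ij}=\hat zN_{ij}\sigma_i\sigma_j+\sigma_i\sigma_j/S.$$
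The margin constraints are now (2.1), and the display says that $u^{[n]}=\mathcal C(\hat x)$. We have $\sigma_i\le1$, with equality for empty rows, which gives the bounds on $S$.

Both $u^{[n]}$ and $\pi$ dominate the matrix with entries $(1/r-\hat x_{i+})(1/s-\hat x_{+j})$, whose mass is $(1-\hat x_{++})^2\ge1-2\hat x_{++}$. The last claim follows. ∎

**Lemma A.1.** *Let $\omega$ and $\omega'$ be the edge weights on $G$ for parameters $z,z'>1$, and define $\sigma^{(k)}$ on $G$ by (3.1). Then:*

1. $0\le\nu(G)-\sum_e\omega_e\le(|V|+|E|)/\log z$;
2. $\sum_e(\omega_e-\omega'_e)^2\le\log(z/z')\sum_e(\omega_e-\omega'_e)$;
3. $0\le\sum_{e=ab}\big(\omega_e-z\sigma^{(2k)}_a\sigma^{(2k)}_b\big)\le z^{3/2}k^{-1/2}\sum_v(\deg v)^2$ *for $k\ge1$.*

**Proof.** Let $\tilde\omega$ be any fractional matching, with unused capacities $\tilde\sigma$. Multiply $\log\omega_e=\log z+\log\sigma_a+\log\sigma_b$ by $\tilde\omega_e-\omega_e$ and sum over $e$. This gives
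$$\log z\sum_e(\tilde\omega_e-\omega_e)=\sum_e(\tilde\omega_e-\omega_e)\log\omega_e+\sum_v(\tilde\sigma_v-\sigma_v)\log\sigma_v.\tag{A.2}$$
The logarithms on the right are nonpositive and $-t\log t\le1$, so the first claim follows.

Next, take $\tilde\omega=\omega'$ in (A.2), and add the identity obtained by exchanging $z$ and $z'$. The second claim follows because $(t-t')(\log t-\log t')\ge(t-t')^2$ on $(0,1]^2$.

For the third claim, the even iterates increase and stay below $\sigma$, while the odd iterates decrease and stay in $[\sigma,c]$. Let $A$ be the adjacency matrix. By (3.1), for every $j\ge0$,
$$\|\sigma^{(j+1)}\|_1+z\langle\sigma^{(j+1)},A\sigma^{(j)}\rangle=\sum_vc_v.$$
Subtracting consecutive identities and using the symmetry of $A$, we get, for $j\ge1$,
$$\|\sigma^{(2j+1)}-\sigma^{(2j)}\|_1=z\langle\sigma^{(2j-1)}-\sigma^{(2j+1)},A\sigma^{(2j)}\rangle\le z\sum_v(\deg v)\big(\sigma_v^{(2j-1)}-\sigma_v^{(2j+1)}\big).$$
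Summing over $j\le k$ yields $k\|\sigma-\sigma^{(2k)}\|_1\le z\sum_v\deg v$. The sum to be bounded is nonnegative and at most $z\sum_v(\deg v)(\sigma_v-\sigma_v^{(2k)})$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Proofs of the results of Section 3

In this appendix, $n$ is large, $z=n$, $L=\log n$, and constants depend only on $K$. Fix $f$ with $\|f\|_\infty\le1$ and $\theta\in[0,1]$. For an edge $e$ between vertices of types $i$ and $j$, put $f_e=f_{ij}$ and $\ell_e=L+\theta f_e$. Let $\Psi_\theta(G)$ be the minimum of (A.1).

For an integer $M\ge1$ and $t\in[0,1]$, let $G_{M,t}$ have row vertices $a=(i,k)$ and column vertices $b=(j,l)$, of types $i$ and $j$, where $k,l\in\{1,\dots,M\}$. Its edge multiplicities are independent Poisson variables with means
$$\mu_{ab}(t)=np_{ij}\{(1-t)\mathbf 1(k=l)+t/M\}.$$
These means sum to $Mn$, and every degree is Poisson with mean at most $K$. The graph $G_{M,0}$ consists of $M$ independent copies of $G_{1,1}$.

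**Lemma B.1.** *Let $\varepsilon_n=L^{-1}+L^{10}(n\|p\|_2^2)^{1/2}$. Uniformly in $M$, $f$ and $\theta$,*
$$\big|M^{-1}\mathbb E\Psi_\theta(G_{M,1})-\mathbb E\Psi_\theta(G_{1,1})\big|\le Cn\varepsilon_n.$$

**Proof.** *Step 1: perturbation.* Set
$$\eta=L^{-3},\qquad q=L^{-6},\qquad J=\lceil L^2\rceil,\qquad\Xi=\{1/J,2/J,\dots,2\}.$$
Independently of the graph, give the vertices independent marks $w_v$, equal to each $\xi\in\Xi$ with probability $q$ and to $0$ otherwise. Thus $\mathrm P(w_v\ne0)=O(L^{-4})$. Let $\tilde\Psi$ be the minimum of
$$\tilde\Phi(y)=\Phi(y)+\sum_v\big(\eta y_v^2/2+w_vy_v\big).$$

At the minimizer of $\Phi$, we have $c_v/(1+\mathrm e^{L+1}\deg v)\le\sigma_v\le1$, so $y_v\le0$ and $\mathbb Ey_v^2\le CL^2$. Evaluating $\tilde\Phi$ at this point bounds $\tilde\Psi$ from above. For a lower bound, use $\eta y^2/2+wy\ge-w^2/(2\eta)$. Together, these give
$$\big|\mathbb E\tilde\Psi(G_{M,t})-\mathbb E\Psi_\theta(G_{M,t})\big|\le CMn/L.\tag{B.1}$$

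*Step 2: stability.* In the rest of this proof, $y$ is the minimizer of $\tilde\Phi$ and $\omega_e=\exp(\ell_e+y_a+y_b)$. For arbitrary nonnegative marks, $y$ is characterized by
$$\sum_{e\ni v}\omega_e+\exp(y_v)+\eta y_v+w_v=c_v.\tag{B.2}$$
Hence $y_v\le0$. Also $\omega_e\le2$ for every edge $e=ab$. Indeed, if $y_a\le-L-1$, then $\omega_e\le1$. Otherwise, (B.2) gives $\omega_e\le1+\eta(L+1)\le2$.

Let $y'$ be the minimizer for other marks $w'$ on the same graph, and put $\chi_v=\operatorname{sgn}(y_v-y'_v)$. Subtract the two versions of (B.2), multiply by $\chi_v$ and sum over $v$. Each edge contributes $(\omega_e-\omega'_e)(\chi_a+\chi_b)\ge0$, and the terms coming from $\exp(y_v)$ are also nonnegative. Therefore
$$\|y-y'\|_1\le\|w-w'\|_1/\eta.\tag{B.3}$$
By (B.2), adding an edge $ab$ has the same effect on $y$ as raising $w_a$ and $w_b$ by the weight that the new edge receives. Adding an edge therefore moves $y$ by at most $4/\eta$ in $\ell^1$.

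*Step 3: the cost of one edge.* Let $\Delta_{ab}$ be the increase of $\tilde\Psi$ when an edge $ab$, with label $\ell$, is added. Put
$$R(\xi)=\min_y\{\tilde\Phi(y)+\xi(y_a+y_b)\},\qquad\xi\ge0.$$
This function is concave. Its derivative is the value of $y_a+y_b$ when $w_a$ and $w_b$ are both raised by $\xi$.

Since $\exp(\ell+x)\ge\xi(\ell+x+1-\log\xi)$ for all $\xi>0$, the new minimum is at least $R(\xi)+\xi(\ell+1-\log\xi)$. By Step 2, equality holds when $\xi$ is the weight of the new edge, which is at most $2$. The function $\ell-\log\xi+R'(\xi)$ is decreasing, so
$$\Delta_{ab}=\int_0^2\{\ell-\log\xi+R'(\xi)\}_+\,d\xi\in[0,2L+3].$$

The integrand is nonincreasing. Its right Riemann sum over $\Xi$ therefore has error at most its integral over $[0,1/J]$, which is $O(1/L)$. Replacing the positive part by
$$g(x)=L^{-1}\log(1+\mathrm e^{Lx})$$
costs another $O(1/L)$. Conditioning on $w_a=w_b=0$ changes $\mathbb E\Delta_{ab}$ by $O(L^{-3})$. Under this conditioning, $R'(\xi)$ has the law of $y_a+y_b$ given $w_a=w_b=\xi$.

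Let $Z$ be the vector of all edge multiplicities and marks, and define
$$H^\xi_{ab}(Z,Z')=\mathbf 1\{w_a(Z)=\xi\}\,\mathbf 1\{w_b(Z')=\xi\}\;g\big(\ell-\log\xi+y_a(Z)+y_b(Z')\big).$$
We have shown that
$$\mathbb E\Delta_{ab}=\frac1{Jq^2}\sum_{\xi\in\Xi}\mathbb EH^\xi_{ab}(Z,Z)+O(1/L).\tag{B.4}$$

*Step 4: decoupling.* We use the telescoping behind the Efron–Stein inequality (see Boucheron et al., 2013, Chapter 3). Let $Z'$ be an independent copy of $Z$. Obtain $Z^{(k)}$ from $Z$ by substituting the $k$th coordinate of $Z'$, and $Z^{[k]}$ by substituting the first $k$ coordinates. Exchanging $Z_k$ and $Z'_k$ preserves the joint law, so, for $H=H^\xi_{ab}$,
$$\begin{aligned}\mathbb EH(Z,Z)-\mathbb EH(Z,Z')=\frac12\sum_k\mathbb E\big\{&H(Z,Z^{[k-1]})-H(Z,Z^{[k]})\\&-H(Z^{(k)},Z^{[k-1]})+H(Z^{(k)},Z^{[k]})\big\}.\end{aligned}$$

The argument of $g$ is at most $L+1+\log J$. On that range, $g$, $g'$ and $g''$ are bounded by $CL$. The mixed difference in braces is thus at most
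$$CL\,\delta_a(Z,Z^{(k)})\,\delta_b(Z^{[k-1]},Z^{[k]})$$
in absolute value, where $\delta_v(Z,\tilde Z)=|y_v(Z)-y_v(\tilde Z)|+\mathbf 1\{w_v(Z)\ne w_v(\tilde Z)\}$.

In both pairs, the two configurations differ only in coordinate $k$. By Step 2, $\sum_v\delta_v$ is at most $4|Z_k-Z'_k|/\eta$ if this coordinate is a multiplicity, and at most $4/\eta$ if it is a mark. The multiplicities have total variance $Mn$, and there are $M(r+s)$ marks. Hence
$$\sum_{a,b}\big|\mathbb EH^\xi_{ab}(Z,Z)-\mathbb EH^\xi_{ab}(Z,Z')\big|\le CL\eta^{-2}Mn.$$

The model is invariant under permutations of the $M$ copies, so the law of $(w_v,y_v)$ depends only on the side and the type of $v$. Consequently $\mathbb EH^\xi_{ab}(Z,Z')$ depends on $(a,b)$ only through the types $(i,j)$. Both expectations in the last display lie in $[0,CLq^2]$. Thus (B.4) takes the form
$$\mathbb E\Delta_{ab}=\bar\Delta_{ij}+\zeta_{ab}+O(1/L),\qquad|\zeta_{ab}|\le CL,\qquad\sum_{a,b}|\zeta_{ab}|\le CL^{19}Mn.$$

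*Step 5: interpolation.* Differentiating with respect to the Poisson means gives
$$\frac d{dt}\mathbb E\tilde\Psi(G_{M,t})=\sum_{a,b}\mu'_{ab}\,\mathbb E\Delta_{ab},\qquad\mu'_{ab}=np_{ij}\{1/M-\mathbf 1(k=l)\}.$$
For each $(i,j)$, the $\mu'_{ab}$ sum to zero over $(k,l)$, so the terms $\bar\Delta_{ij}$ cancel. Moreover,
$$\sum_{a,b}|\mu'_{ab}|\le2Mn,\qquad\sum_{a,b}(\mu'_{ab})^2\le Mn^2\|p\|_2^2,\qquad\sum_{a,b}\zeta_{ab}^2\le CL^{20}Mn.$$
By the Cauchy–Schwarz inequality, the derivative is at most $CMn\varepsilon_n$ in absolute value. Integrating over $t$ and using (B.1) proves the lemma. ∎

**Proof of Proposition 3.2.** Let $\omega_e$ again denote the edge weights from (2.1) with $z=n$, and put $F(G)=\sum_ef_e\omega_e$.

*Step 1: the large graph.* Fix $n$ and let $M\to\infty$. A Poisson$(\mu)$ variable $P$ satisfies $\mathbb E\{P\varphi(P)\}=\mu\,\mathbb E\varphi(P+1)$. Hence, on $G_{M,1}$,
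$$\frac1M\,\mathbb E\sum_{e=ab}f_e\,z\sigma^{(2k)}_a\sigma^{(2k)}_b=\sum_{i,j}np_{ij}f_{ij}\,\mathbb E\big(z\sigma^{(2k)}_o\sigma^{(2k)}_{o'}\big),$$
where the last expectation is computed on $G_{M,1}$ with an extra edge between $o=(i,1)$ and $o'=(j,1)$.

The variable in that expectation is bounded by $1$ and depends only on the neighborhood of radius $2k$ of the extra edge. In a breadth-first exploration of this neighborhood, the probability of meeting a vertex twice tends to zero, and the offspring laws tend to those of $\mathcal T_{ij}$. The expectation therefore converges to its analog on $\mathcal T_{ij}$.

By Lemma A.1(3), the left-hand side is within $Cnz^{3/2}k^{-1/2}$ of $M^{-1}\mathbb EF(G_{M,1})$, uniformly in $M$. Letting $k\to\infty$ gives
$$\lim_{M\to\infty}M^{-1}\mathbb EF(G_{M,1})=r\langle f,\bar x\rangle.\tag{B.5}$$
Take for $f$ the indicator of a row or of a column. Each vertex is isolated with probability at least $\mathrm e^{-K}$, so $\bar x_{i+}\le(1-\mathrm e^{-K})/r$ and $\bar x_{+j}\le(1-\mathrm e^{-K})/s$. This proves the first two claims.

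*Step 2: the observed graph.* For every graph $G$,
$$0\le\Psi_\theta(G)-\Psi_0(G)-\theta F(G)\le\theta^2\sum_e\omega_e.\tag{B.6}$$
The lower bound is the tangent-plane inequality for (A.1), which is jointly convex in $(\theta,y)$. For the upper bound, evaluate (A.1) at the minimizer for $\theta=0$ and use $\mathrm e^x\le1+x+x^2$ on $[-1,1]$. The sum $\sum_e\omega_e$ is at most the number of row vertices.

Adding an edge $ab$ increases $\Psi_\theta$ by an amount in $[0,L+2]$, as one sees by lowering $y_a$ by $L+1$ in the previous minimizer. By the Efron–Stein inequality, $\Psi_\theta(G_n)$ has variance at most $n(L+2)^2$. The graph $G_{1,1}$ is that of a sample of Poisson$(n)$ size, so it can be coupled to differ from $G_n$ by at most $\sqrt n$ edges on average. It follows that
$$\mathbb E\big|\Psi_\theta(G_n)-\mathbb E\Psi_\theta(G_{1,1})\big|\le CL\sqrt n\le Cn\varepsilon_n.$$

Use this bound and Lemma B.1 at $\theta$ and at $0$. Apply (B.6) to $G_n$ and to $G_{M,1}$, and let $M\to\infty$ using (B.5). We obtain
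$$\mathbb E\big|F(G_n)/r-\langle f,\bar x\rangle\big|\le C(\theta+\varepsilon_n/\theta)=2C\sqrt{\varepsilon_n}\tag{B.7}$$
on choosing $\theta=\sqrt{\varepsilon_n}$. This tends to zero uniformly in $f$. Taking $f\equiv1$ and using Lemma A.1(1) proves the claim about $\nu(G_n)$.

*Step 3: from $z$ to $\hat z$.* The number of empty rows has mean at least $r(1-K/n)^n$ and variance at most $n$. With probability tending to one, we thus have $S\ge\mathrm e^{-2K}r$, and hence $|\log(\hat z/z)|\le C$.

Let $\hat\omega$ be the edge weights for $\hat z$. On that event, Lemma A.1(1) and (2) give $\sum_e(\hat\omega_e-\omega_e)^2\le Cn/L$, so $\sum_e|\hat\omega_e-\omega_e|\le Cn/\sqrt L$. The latter sum is always at most $2r$. Since $r\langle f,\hat x\rangle=\sum_ef_e\hat\omega_e$, (B.7) implies $d(\hat x,\bar x)\to0$.

*Step 4: completion.* Write $\mathcal C(x)=x+\alpha\beta^\top/t$, where $\alpha_i=1/r-x_{i+}$, $\beta_j=1/s-x_{+j}$ and $t=1-x_{++}$. Use hats and bars for the values at $\hat x$ and $\bar x$. Since $\bar t\ge\mathrm e^{-K}$,
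$$\big\|\hat\alpha\hat\beta^\top(1/\hat t-1/\bar t)\big\|_1\le\mathrm e^K|\hat t-\bar t|.$$
Furthermore,
$$\big|\hat\alpha^\top f\hat\beta-\bar\alpha^\top f\bar\beta\big|\le\frac1s\sum_j\Big|\sum_if_{ij}(\hat\alpha_i-\bar\alpha_i)\Big|+\frac1r\sum_i\Big|\sum_jf_{ij}(\hat\beta_j-\bar\beta_j)\Big|.$$
Each inner sum, like $\hat t-\bar t$, equals $\langle f',\hat x-\bar x\rangle$ for a deterministic $f'$ with $\|f'\|_\infty\le1$. Therefore $d(\mathcal C(\hat x),\mathcal C(\bar x))\le(1+3\mathrm e^K)\,d(\hat x,\bar x)\to0$. ∎

**Proof of Corollary 3.4.** With uniform margins, every row vertex of $\mathcal T_{ij}$ has Poisson$(n/r)$ children and every column vertex has Poisson$(n/s)$ children, whatever its type. The recursion (3.1) ignores types. Hence $\bar\omega_{ij}$ equals a number $\bar\omega$ depending only on $(n,r,s)$. With $m_n=n\bar\omega/r$, we get $\bar x=m_nu$ and $\mathcal C(\bar x)=m_nu+(1-m_n)\pi$. This proves the claims on $u^{[n]}$ and $\rho^{[n]}$.

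Next, let
$$Q(x,x')=\sum_{i,j,i',j'}\operatorname{sgn}\{(i-i')(j-j')\}\,x_{ij}x'_{i'j'}.$$
The tau and gamma coefficients of a copula p.m.f. $x$ both equal $Q(x,x)+O(1/r)$, because ties have probability $O(1/r)$. Convergence in $d$ gives convergence in probability of the difference of the distribution functions on any grid with a fixed number of points. As the margins are uniform, this convergence is uniform on $I_{r,s}$.

Now $Q(x,x)-Q(x',x')=Q(x-x',x+x')$, and for fixed $(i',j')$ the sum over $(i,j)$ involves only the masses of four rectangles. Hence $Q(u^{[n]},u^{[n]})=Q(\mathcal C(\bar x),\mathcal C(\bar x))+o_P(1)$. The claims on $\tau^{[n]}$ and $\gamma^{[n]}$ follow from $Q(\pi,\pi)=0$ and
$$Q(u,\pi)=\sum_{i,j}u_{ij}\frac{(2i-r-1)(2j-s-1)}{rs}=\frac\rho3+o(1).$$

Finally, let $r=s$ and $n/r\to\lambda$. Since $m_n$ does not depend on $u$, we may take $p=\pi$. All capacities equal one, so $\nu(G_n)$ is the ordinary matching number of the bipartite graph $G_n$. The underlying simple graph converges locally in probability to the Poisson$(\lambda)$ Galton–Watson tree. By Theorems 1 and 2 of Bordenave et al. (2013), for any sequence of graphs with this local limit, the matching number divided by the number of vertices tends to $m(\lambda)/2$. Thus $\nu(G_n)/r\to m(\lambda)$ in probability, and Proposition 3.2 gives $m_n\to m(\lambda)$. ∎

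**Proof of Corollary 3.5.** With probability at least $1-2K_0n/r$, the tree $\mathcal T_{ij}$ is a single edge. In that case, by Lemma A.1(3), $\sigma_o=\sigma_{o'}$ solves $\sigma+n\sigma^2=1$, so the edge weight is at least $1-n^{-1/2}$. Since $\bar\omega_{ij}\le1$, we obtain
$$\|\bar x-\lambda p\|_1\le2K_0\lambda^2+o(1),\qquad\bar x_{++}\le\lambda+o(1).$$
Expanding the definition of $\mathcal C$ gives
$$\mathcal C(x)_{ij}=\pi_{ij}+\dot x_{ij}+\frac{(x_{i+}-x_{++}/r)(x_{+j}-x_{++}/s)}{1-x_{++}}.$$
At $x=\bar x$, the last term has $\ell^1$ norm at most $8\lambda^2+o(1)$. Double centering multiplies $\ell^1$ norms by at most $4$. The result now follows from Proposition 3.2. ∎

## Appendix C: Proofs of the results of Section 4

For a vector $a$, let $|a|$ be the root mean square of its entries. Put $W_{ij}=u_{ij}/p_{ij}=\alpha_i\beta_j$. The margin constraints and Condition 4.1 give $\alpha_i/\alpha_{i'}\le K^2$ and $\beta_j/\beta_{j'}\le K^2$. Since $\langle W,p\rangle=1$, it follows that $K^{-4}\le W_{ij}\le K^4$. In particular, $rs\,u_{ij}$ is bounded away from $0$ and $\infty$. Let
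$$\tilde p=W\circ(N+\pi)/n,\qquad D=\tilde p-u.$$
Then $\mathcal U(\tilde p)=u^{[n]}$. The matrix $D$ is an average of $n$ independent centered matrices, plus a deterministic smoothing term with entries $O\{1/(nrs)\}$.

We use two inequalities. Let $v$ be a positive matrix with $\mathcal U(v)=u^{[n]}$, and write $u^{[n]}_{ij}=\exp(\phi_i+\psi_j)v_{ij}$, normalized so that $0$ is a median of $\phi$. Let $\bar\phi$ and $\bar\psi$ be the truncations to $[-1,1]$, and put $T_{ij}=\bar\phi_i+\bar\psi_j$.

Truncation is odd, nondecreasing and 1-Lipschitz, so $T_{ij}$ lies between $0$ and $\phi_i+\psi_j$. Hence $\{\exp(\phi_i+\psi_j)-1\}T_{ij}\ge\mathrm e^{-2}T_{ij}^2$. As $T$ is additive and $u^{[n]}$ has the same margins as $u$,
$$\langle T\circ T,v\rangle\le\mathrm e^2\langle T,u-v\rangle.\tag{C.1}$$
Next, $\langle T\circ T,\pi\rangle$ is the sum of the variances of $\bar\phi$ and $\bar\psi$ and of the squared sum of their means. The mean of $\bar\phi$ is within one standard deviation of its median $0$. Therefore
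$$|\bar\phi|^2+|\bar\psi|^2\le C\langle T\circ T,u\rangle.\tag{C.2}$$

**Proof of Proposition 4.2.** Let $\kappa$ be the maximum of $|a^\top Db|$ over $a\in[-1,1]^r$ and $b\in[-1,1]^s$. It is attained at sign vectors. Hoeffding's inequality and a union bound over the $2^{r+s}$ choices give $\kappa=O_P(\sqrt{r/n})=o_P(1)$.

Take $v=\tilde p$. We have $|\langle T,D\rangle|\le2\kappa$ and $|\langle T\circ T,D\rangle|\le4\kappa$, so (C.1) and (C.2) yield $|\bar\phi|^2+|\bar\psi|^2\le C\kappa$. When $\kappa<1$, the rectangle on which $|\phi_i|,|\psi_j|\le\kappa^{1/3}$ thus omits a fraction $O(\kappa^{1/3})$ of the rows and columns.

Outside this rectangle, $u^{[n]}$ and $u$ have mass $O(\kappa^{1/3})$, and so does $\tilde p$ by the definition of $\kappa$. Inside it, $u^{[n]}_{ij}/\tilde p_{ij}=1+O(\kappa^{1/3})$. Hence $\|u^{[n]}-\tilde p\|_1=o_P(1)$. Finally,
$$d(u^{[n]},u)\le\mathbb E\min\big(2,\|u^{[n]}-\tilde p\|_1\big)+d(\tilde p,u)\to0,$$
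because $d(\tilde p,u)=O(n^{-1/2})$. ∎

**Proof of Proposition 4.3.** By definition, $\tilde f\circ u$ has zero row and column sums. The matrix $\tilde f$ is also bounded. To see this, write $f_{ij}-\tilde f_{ij}=\alpha'_i+\beta'_j$ with $\beta'$ of mean zero. The projection is bounded in $L^2(u)$, so $|\alpha'|+|\beta'|\le C$. The identity $\alpha'_i=r\sum_ju_{ij}(f_{ij}-\beta'_j)$ and its analog for columns then bound the entries.

Set
$$\epsilon=\sqrt{r/n},\qquad\delta=\epsilon\sqrt{\log r}=o(1),\qquad\zeta=\epsilon\delta+n^{-1/2}=o(\epsilon).$$
The claimed remainder is $O_P(\epsilon\zeta)$. Let $D'=\tilde f\circ D$ and
$$a_i=-rD_{i+},\qquad b_j=-sD_{+j},\qquad a'_i=rD'_{i+},\qquad b'_j=sD'_{+j}.$$

*Step 1: sampling bounds.* Second moments give
$$|a|,|b|,|a'|,|b'|=O_P(\epsilon),\qquad|r\,ub|,\ |s\,u^\top a|,\ |r(\tilde f\circ u)b|=O_P(n^{-1/2}).\tag{C.3}$$
For the second group, note that each entry is a linear form in $D$ with bounded coefficients.

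We also use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that a sum of independent centered $r\times s$ matrices $A_k$ with $\|A_k\|_{\rm op}\le R$ has operator norm at least $x$ with probability at most $(r+s)\exp\{-x^2/(2\Sigma+2Rx/3)\}$, where $\Sigma$ bounds the operator norms of $\sum_k\mathbb EA_kA_k^\top$ and $\sum_k\mathbb EA_k^\top A_k$. For the centered parts of $\sqrt{rs}\,D$ and $\sqrt{rs}\,D'$, both $R$ and $\Sigma$ are $O(r/n)$. Together with the scalar inequality and a union bound, this gives
$$\sqrt{rs}\,\|D\|_{\rm op},\ \sqrt{rs}\,\|D'\|_{\rm op},\ \|a\|_\infty,\ \|b\|_\infty=O_P(\delta).\tag{C.4}$$

*Step 2: approximate scaling.* Take $v_{ij}=(1+a_i)(1+b_j)\tilde p_{ij}$. With probability tending to one, $\tilde p/2\le v\le2\tilde p$, $\tilde p_{i+}\le2/r$ and $\tilde p_{+j}\le2/s$. We work on this event. Since $r\tilde p_{i+}=1-a_i$,
$$rv_{i+}-1=-a_i^2+(1+a_i)\{r(ub)_i+r(Db)_i\}.$$
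By (C.3) and (C.4), this vector has root mean square $O_P(\zeta)$. The same holds for columns. Hence $\langle T,u-v\rangle=O_P(\zeta)(|\bar\phi|+|\bar\psi|)$.

Expanding the square and using (C.4) gives $\langle T\circ T,D\rangle=O_P(\delta)(|\bar\phi|^2+|\bar\psi|^2)$. Combining these bounds with $v\ge(u+D)/2$, (C.1) and (C.2), we obtain
$$|\bar\phi|+|\bar\psi|=O_P(\zeta).$$

Define $\hat a$ and $\hat b$ by $1+\hat a_i=(1+a_i)\exp(\bar\phi_i)$ and $1+\hat b_j=(1+b_j)\exp(\bar\psi_j)$. Then $|\hat a-a|+|\hat b-b|=O_P(\zeta)$. The matrix $v'_{ij}=(1+\hat a_i)(1+\hat b_j)\tilde p_{ij}$ agrees with $u^{[n]}$ except on the rows and columns where truncation occurs. These form a fraction $O_P(\zeta^2)$ of the total, and both matrices have row and column sums $O(1/r)$. Thus $\|u^{[n]}-v'\|_1=O_P(\zeta^2)$.

*Step 3: expansion.* Because $u^{[n]}$ and $u$ have the same margins, $\langle f,u^{[n]}-u\rangle=\langle\tilde f,u^{[n]}\rangle$. Because $\tilde f\circ u$ has zero margins,
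$$\langle\tilde f,v'\rangle=D'_{++}+\hat a^\top a'/r+\hat b^\top b'/s+\hat a^\top(\tilde f\circ u+D')\hat b.$$
By (C.4), $\hat a^\top D'\hat b=O_P(\delta\epsilon^2)$. Writing $\hat b=b+(\hat b-b)$ and using (C.3) gives $\hat a^\top(\tilde f\circ u)\hat b=O_P(\epsilon\zeta)$. Consequently, with $h_k=h_{X_kY_k}$,
$$\langle f,u^{[n]}-u\rangle=\frac1n\sum_kh_k+a^\top a'/r+b^\top b'/s+O_P(\epsilon\zeta).$$

The smoothing term changes each $a_i$ and $a'_i$ by $O(1/n)$. Up to an error $O_P(1/n)$, and with $W_k=W_{X_kY_k}$,
$$-a^\top a'/r=\frac1{n^2}\sum_{k,l}\{rW_k\mathbf 1(X_k=X_l)-1\}h_l.$$
For every $i$, we have $\mathbb E\{rW_k\mathbf 1(X_k=i)\}=1$ and $\mathbb E\{h_l\mathbf 1(X_l=i)\}=0$. A term with $k\ne l$ therefore has conditional mean zero given either observation. Its second moment is $O(r)$, so these terms together contribute $O_P(\sqrt r/n)$.

Since $\mathbb E(W_1h_1)=B_n$, the terms with $k=l$ contribute $(r/n)\{B_n+O_P(n^{-1/2})\}+O(1/n)$. Hence $a^\top a'/r=-rB_n/n+O_P(\epsilon\zeta)$. In the same way, $b^\top b'/s=-sB_n/n+O_P(\epsilon\zeta)$. ∎

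**Proof of Corollary 4.4.** The matrix $h$ is bounded, so $V_n\le C$. In $L^2(\pi)$, the matrix $f^\rho$ has norm one and is orthogonal to the additive matrices. Hence $V_n\ge C^{-1}\langle\tilde f\circ\tilde f,\pi\rangle\ge C^{-1}$. By Lindeberg's theorem, $(nV_n)^{-1/2}\sum_kh_k$ is asymptotically standard normal.

By Proposition 4.3, the first statistic differs from this sum by
$$-\frac{r+s}{\sqrt{nV_n}}\{B_n+o_P(1)\}.$$
This tends to zero if $n/r^2\to\infty$. Otherwise, if $\liminf|B_n|>0$, it tends in probability along a subsequence to a nonzero constant or to $\pm\infty$. This proves the first claim.

For the second, apply Proposition 4.3 to the whole sample and to each half. In the jackknife combination, the linear term is unchanged and the bias terms cancel. The remainder, multiplied by $\sqrt n$, is $O_P(r^{3/2}\sqrt{\log r}/n+\sqrt{r/n})=o_P(1)$. ∎
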